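# Free Relative Entropy and Data Processing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Verdú defined a free relative entropy by mismatched estimation and asked for a representation by R-transforms. We determine when it, and the logarithmic energy of Hiai, Mizuo and Petz, obey the data-processing inequality under free additive noise. For compactly supported laws on the line, Verdú's quantity does so only for semicircular noise; any other nonconstant noise amplifies it by arbitrarily large factors. The logarithmic energy does so if and only if the Cauchy transform of the noise is one-to-one on the upper half-plane. Its worst-case amplification by a noise with $k$ values is exactly $k$. No definition consistent with Voiculescu's entropy is monotone under both semicircular noise and nondecreasing maps. For linear channels there is a positive answer. For bounded tuples and reference laws with invertible covariance, we build from the difference of the R-transforms a free relative entropy, possibly infinite, that no linear channel with free noise can increase. It vanishes only for equal laws, is additive, and recovers Voiculescu's nonmicrostates entropy when the reference is standard semicircular.**

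***Index Terms*—Data processing, free convolution, free entropy, mismatched estimation, R-transform, relative entropy, univalent functions.**

## I. Introduction

Relative entropy is the price of estimating with the wrong prior. If a random variable with law $P$ is observed in Gaussian noise at signal-to-noise ratio $\gamma$, Verdú [1] proved that

$$D(P\|Q)=\frac12\int_0^\infty \big(\mathsf{mse}_Q(\gamma)-\mathsf{mmse}(\gamma)\big)\,d\gamma, \tag{1}$$

where $\mathsf{mse}_Q$ is the error of the estimator designed for $Q$. The right side involves only projections, so it can be read in free probability, with semicircular noise. Verdú took it as the definition of a free relative entropy $\mathcal D(P\|Q)$. When $Q$ is the standard semicircle law $\sigma$, the estimator is linear and the result is

$$N(P)=\frac12\int x^2\,dP-\iint\log|x-y|\,dP(x)\,dP(y)-\frac34 , \tag{2}$$

in agreement with Voiculescu's free entropy [2].

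An older candidate, due to Hiai, Mizuo and Petz [4] and closely related to that of Biane and Speicher [5], is the logarithmic energy

$$\mathcal E(P,Q)=-\iint\log|x-y|\,d(P-Q)(x)\,d(P-Q)(y). \tag{3}$$

It equals $N(P)$ when $Q=\sigma$ and $P$ is supported in $[-2,2]$. Verdú did not consider the earlier candidates fully adequate. For his own, he left open a formula in terms of R-transforms.

Most uses of relative entropy rest on the fact that processing cannot increase it. The basic free channel is the free convolution $P\mapsto P\boxplus\nu$, which describes the spectrum of a large matrix in rotationally invariant additive noise [6], [7]. This map is nonlinear in $P$, so the classical convexity proof does not apply. It is known to contract the Kolmogorov, Lévy and Wasserstein distances [8], [9], and there are monotonicity theorems for the free entropy and Fisher information of a single law [3], [10]. We know of no earlier description of the noises that contract $\mathcal D$ or $\mathcal E$.

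Section II gives that description for both quantities, for compactly supported laws, and Section III contains the proofs. Section IV treats multiplicative noise. Section V shows that no definition consistent with (2) can accommodate both semicircular noise and monotone nonlinearities. Section VI gives R-transform formulas and constructs a multivariate free relative entropy that is monotone under linear channels with free noise.

## II. Additive Noise

Let $\mathcal P$ be the set of compactly supported probability measures on $\mathbb R$, and let $\mathbb C^+$ be the upper half-plane. Put

$$G_\mu(z)=\int\frac{d\mu(x)}{z-x},\qquad F_\mu=\frac1{G_\mu},\qquad R_\mu(w)=G_\mu^{-1}(w)-\frac1w .$$

For functions on $\mathbb C^+$ write $\|g\|^2=\pi^{-1}\int_{\mathbb C^+}|g|^2\,dA$, where $dA$ is area measure. For $P,Q\in\mathcal P$ we set

$$\mathcal E(P,Q)=\|G_P-G_Q\|^2=\int_0^\infty|\widehat P(k)-\widehat Q(k)|^2\,\frac{dk}k . \tag{4}$$

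This agrees with (3) when $P$ and $Q$ have finite logarithmic energy. The worst-case amplification by a noise law $\nu$ is

$$\eta(\nu)=\sup\left\{\frac{\mathcal E(P\boxplus\nu,Q\boxplus\nu)}{\mathcal E(P,Q)}:\ P,Q\in\mathcal P,\ 0<\mathcal E(P,Q)<\infty\right\}.$$

The *valence* $\operatorname{val}(\nu)$ is the supremum of the number of points of $\mathbb C^+$ at which $G_\nu$ takes the same value. Valence one means that $R_\nu$ is single-valued on the whole range of $G_\nu$.

*Theorem 1:* For every $\nu\in\mathcal P$,

$$\#\{\text{atoms of }\nu\}\le\eta(\nu)\le\operatorname{val}(\nu). \tag{5}$$

Moreover, $\mathcal E(P\boxplus\nu,Q\boxplus\nu)\le\mathcal E(P,Q)$ for all $P,Q\in\mathcal P$ if and only if $G_\nu$ is one-to-one on $\mathbb C^+$.

Laws with one-to-one Cauchy transforms are studied in [11]. They include the freely infinitely divisible laws and the unimodal laws, so data processing holds for semicircular, free Poisson and uniform noise. If $\nu$ is supported on exactly $k$ points, then $G_\nu$ is rational of degree $k$, and (5) gives $\eta(\nu)=k$.

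For an example with a threshold, let $\sigma_t$ be the centered semicircle law of variance $t$, let $B$ be equiprobable on $\pm1$, and take $\nu=B\boxplus\sigma_t$. By fact (B) of Section III, we must decide whether $G_B(z)=z/(z^2-1)$ is one-to-one on

$$\Big\{z\in\mathbb C^+:\int|z-x|^{-2}dB(x)<1/t\Big\}.$$

The function $G_B$ identifies only $z$ and $-1/z$. For $t<2$ the domain contains the critical point $i$. For $t\ge2$ it avoids the closed unit disc, because the integral is at least $1/(1+|z|^2)$. Thus data processing holds exactly when $t\ge2$.

We turn to Verdú's definition. Write $P_t=P\boxplus\sigma_t$ and $Q_t=Q\boxplus\sigma_t$, with densities $p_t,q_t$, and let

$$h_t=G_{P_t}-G_{Q_t}.$$

These transforms extend continuously to $\mathbb R$. If $Y=X+\sqrt t\,W$, where $W$ is standard semicircular and free from $X$, the conditional mean under $Q$ is [3]

$$\mathsf E_Q[X\,|\,Y]=Y-2t\operatorname{Re}G_{Q_t}(Y).$$

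The orthogonality principle and the substitution $\gamma=1/t$ turn the right side of (1) into

$$\mathcal D(P\|Q)=2\int_0^\infty\!\!\int_{\{q_t>0\}}(\operatorname{Re}h_t)^2\,p_t\,dx\,dt. \tag{6}$$

The projection specifies the estimator only where $q_t>0$. Call $(P,Q)$ *admissible* if $P_t\ll Q_t$ for every $t>0$. For admissible pairs, (6) is exactly the quantity defined in [1]. For other pairs, any extension of the estimator gives a value at least as large as (6). We take (6) as the meaning of $\mathcal D$ in all cases.

The logarithmic energy is a symmetric, complex version of the same integral.

*Theorem 2:* For all $P,Q\in\mathcal P$,

$$\mathcal E(P,Q)=\frac12\int_0^\infty\!\!\int|h_t|^2\,(p_t+q_t)\,dx\,dt. \tag{7}$$

Consequently,

$$\mathcal D(P\|Q)+\mathcal D(Q\|P)+\mathcal B(P,Q)\le4\,\mathcal E(P,Q), \tag{8}$$

where $\mathcal B(P,Q)=2\int_0^\infty\!\int(\operatorname{Im}h_t)^2(p_t+q_t)\,dx\,dt$.

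Keeping only the real part has a large effect on data processing.

*Theorem 3:* Let $\nu\in\mathcal P$. If $\nu$ is a point mass or a semicircle law, with any mean, then $\mathcal D(P\boxplus\nu\|Q\boxplus\nu)\le\mathcal D(P\|Q)$ for all $P,Q\in\mathcal P$. Otherwise, for every $C>0$ there is an admissible pair with bounded densities such that

$$C\,\mathcal D(P\|Q)<\mathcal D(P\boxplus\nu\|Q\boxplus\nu). \tag{9}$$

The input pair in (9) is admissible, so no convention for extending the estimator removes the violation. Also, (8) has no converse $\mathcal D\ge c\,\mathcal E$ with $c>0$, even on admissible pairs. Together with Theorem 1, such a bound would contradict (9) for uniform noise.

## III. Proofs

We use the weak continuity of $\boxplus$ [8] and two further known facts.

**(S)** *Subordination* [2], [12], [13]. For $\mu,\nu\in\mathcal P$ there are analytic maps $\omega,\zeta:\mathbb C^+\to\mathbb C^+$, with $\operatorname{Im}\omega(z)\ge\operatorname{Im}z$, such that

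$$G_{\mu\boxplus\nu}=G_\mu\circ\omega=G_\nu\circ\zeta,\qquad \omega(z)+\zeta(z)=z+F_{\mu\boxplus\nu}(z). \tag{10}$$

Near infinity, $\omega(z)=z-R_\nu(G_{\mu\boxplus\nu}(z))$.

**(B)** *Semicircular noise* [14]. If $\nu=\sigma_t$, then $\omega$ extends to a homeomorphism from $\mathbb C^+\cup\mathbb R$ onto the closure of

$$\Omega=\Big\{z\in\mathbb C^+:\int|z-x|^{-2}d\mu(x)<1/t\Big\}.$$

Its inverse is $H_\mu(z)=z+tG_\mu(z)$. The transform $G_{\mu_t}(z)=(z-\omega(z))/t$ is bounded by $t^{-1/2}$ and satisfies $\partial_tG+GG'=0$ on $\mathbb C^+$. The density of $\mu_t$ is $\operatorname{Im}\omega(x)/(\pi t)$. The curve $\omega(\mathbb R)$ is the graph of a continuous nonnegative function, which is positive exactly on

$$V_\mu=\Big\{a\in\mathbb R:\int(a-x)^{-2}d\mu(x)>1/t\Big\}.$$

We state three lemmas, whose proofs follow those of the theorems. The first is an integrated form of the infinitesimal convolution formula of Belinschi and Shlyakhtenko [15].

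*Lemma 1:* Let $g=G_P-G_Q$, and let $\omega_s$ be the map in (10) for $\mu_s=(1-s)Q+sP$. Then on $\mathbb C^+$,

$$G_{P\boxplus\nu}-G_{Q\boxplus\nu}=\int_0^1(g\circ\omega_s)\,\omega_s'\,ds. \tag{11}$$

Let $\mathcal A$ be the space of analytic functions on $\mathbb C^+$ with finite norm. Convergence in $\mathcal A$ implies locally uniform convergence. A *test function* is a real, smooth, compactly supported function $f$ with integral zero. We write $G_f$ for its Cauchy transform, $f_\pm$ for its positive and negative parts, and $U_r$ for the uniform law on $[-r,r]$.

*Lemma 2:* The functions $G_f$ are dense in $\mathcal A$. Given a test function with $\int|f|=2$, define

$$\begin{aligned}
P^\varepsilon&=(1-\varepsilon-\varepsilon^2)U_\varepsilon+(\varepsilon+\varepsilon^2)f_+\,dx,\\
Q^\varepsilon&=(1-\varepsilon-\varepsilon^2)U_\varepsilon+\varepsilon f_-\,dx+\varepsilon^2U_{1/\varepsilon^2}.
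\end{aligned}\tag{12}$$

As $\varepsilon\downarrow0$:

a) $(G_{P^\varepsilon}-G_{Q^\varepsilon})/\varepsilon\to G_f$ in $\mathcal A$;

b) $(G_{P^\varepsilon\boxplus\nu}-G_{Q^\varepsilon\boxplus\nu})/\varepsilon\to(G_f\circ F_\nu)F_\nu'$ locally uniformly;

c) if $f$ is even, $(P^\varepsilon,Q^\varepsilon)$ is eventually admissible.

For $\mu\in\mathcal P$ and $z\in\mathbb C^+$, put

$$t(z)=-\frac{\operatorname{Im}z}{\operatorname{Im}G_\mu(z)},\qquad x(z)=z+t(z)G_\mu(z),\qquad d_\mu(z)=1+t(z)G_\mu'(z). \tag{13}$$

*Lemma 3:* The function $d_\mu$ has no zeros. If $\rho_t$ is the density of $\mu_t$, then $z\mapsto(x(z),t(z))$ is a diffeomorphism from $\mathbb C^+$ onto $\{(x,t):t>0,\ \rho_t(x)>0\}$, under which

$$G_{\mu_t}(x)=G_\mu(z),\qquad \rho_t(x)\,dx\,dt=\pi^{-1}|d_\mu(z)|^2\,dA(z). \tag{14}$$

Suppose that two families $P^\varepsilon,Q^\varepsilon\in\mathcal P$ converge weakly to $\mu$, and that $(G_{P^\varepsilon}-G_{Q^\varepsilon})/\varepsilon\to g$ locally uniformly. With $e_\mu=|d_\mu|/d_\mu$,

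$$\liminf_{\varepsilon\to0}\frac{\mathcal D(P^\varepsilon\|Q^\varepsilon)}{\varepsilon^2}\ge2\|\operatorname{Re}(e_\mu g)\|^2,\qquad
\liminf_{\varepsilon\to0}\frac{\mathcal B(P^\varepsilon,Q^\varepsilon)}{\varepsilon^2}\ge4\|\operatorname{Im}(e_\mu g)\|^2. \tag{15}$$

*Proof (Theorem 1):* Suppose that $\omega(z)=a$ in (10). Then $G_\nu(\zeta(z))=G_\mu(a)$, which leaves at most $\operatorname{val}(\nu)$ possibilities for $\zeta(z)$. Each determines $z=a+\zeta(z)-F_\mu(a)$. Thus $\omega$ takes no value more than $\operatorname{val}(\nu)$ times. Lemma 1, Jensen's inequality and the area formula give

$$\mathcal E(P\boxplus\nu,Q\boxplus\nu)\le\frac{\operatorname{val}(\nu)}\pi\int_0^1\!\int_{\omega_s(\mathbb C^+)}|G_P-G_Q|^2\,dA\,ds. \tag{16}$$

This proves the upper bound in (5) and the sufficiency of valence one.

Write $F=F_\nu$, and let $n(w)$ be the number of preimages of $w$ under $F$ in $\mathbb C^+$. Lemma 2 and Fatou's lemma give

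$$\eta(\nu)\,\|g\|^2\ge\|(g\circ F)F'\|^2=\frac1\pi\int_{\mathbb C^+}n\,|g|^2\,dA \tag{17}$$

for $g=G_f$. By homogeneity, density and Fatou's lemma again, (17) holds for every nonzero $g\in\mathcal A$.

Suppose that $\nu$ has atoms $a_1,\dots,a_k$ with masses $m_1,\dots,m_k$. As $r\downarrow0$, $F(a_j+rz)/r\to z/m_j$ locally uniformly. Apply (17) to $g(z/r)/r$, whose norm is $\|g\|$. For compact $K\subset\mathbb C^+$, keep only the contributions to the middle term from the sets $a_j+rK$, which are eventually disjoint. In the limit,

$$\eta(\nu)\|g\|^2\ge\sum_{j=1}^k\frac1\pi\int_{K/m_j}|g|^2\,dA.$$

Letting $K$ exhaust $\mathbb C^+$ proves $\eta(\nu)\ge k$.

Finally, suppose that $F$ is not one-to-one. By the open mapping theorem, $n\ge2$ on some closed disc $\Gamma\subset\mathbb C^+$. Let $\Lambda$ be the closure of $\mathbb C^+\setminus F(\mathbb C^+)$; it is disjoint from $\Gamma$. Near infinity, $F(z)=z+O(1)$ is invertible and has real Laurent coefficients, so $\Lambda$ is compact.

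The complement of $\Lambda$ in the sphere is connected. Indeed, the lower half-plane and $F(\mathbb C^+)$ are joined through a neighborhood of infinity, and every real point outside $\Lambda$ is joined to the lower half-plane. Removing the disc $\Gamma$ preserves connectedness.

By Runge's theorem, there are rational functions $r_j$, with no pole other than $-i$, tending uniformly to $0$ on $\Lambda$ and to $1$ on $\Gamma$. The functions $g_j=r_j/(z+i)^2$ belong to $\mathcal A$, and for large $j$,

$$\int_{\mathbb C^+}(n-1)|g_j|^2\,dA\ge\int_\Gamma|g_j|^2\,dA-\int_\Lambda|g_j|^2\,dA>0.$$

By (17), $\eta(\nu)>1$. □

The last step is related to the characterizations of univalent continuation by positive kernels due to FitzGerald and Horn [16], [17]. The next proof differentiates the energy of a difference of two solutions, as in the modulated-energy method [18].

*Proof (Theorem 2):* Put $m_t=(G_{P_t}+G_{Q_t})/2$. By (B), $\partial_th_t=-(m_th_t)'$. Since $\partial_z\overline{h_t}=0$,

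$$\partial_t|h_t|^2=-2\operatorname{Re}\,\partial_z\big(m_t|h_t|^2\big).$$

At infinity, $m_t=O(|z|^{-1})$ and $h_t=O(|z|^{-2})$, locally uniformly in $t$. Integration over $\operatorname{Im}z>y>0$ therefore gives

$$\frac d{dt}\,\frac1\pi\int_{\operatorname{Im}z>y}|h_t|^2\,dA=\frac1\pi\int\operatorname{Im}m_t(x+iy)\,|h_t(x+iy)|^2\,dx.$$

Integrate over $0<t_0<t<t_1$ and let $y\downarrow0$. The bound in (B) permits dominated convergence on the right, and $\operatorname{Im}m_t=-\pi(p_t+q_t)/2$ on $\mathbb R$. Hence

$$\mathcal E(P_{t_0},Q_{t_0})=\mathcal E(P_{t_1},Q_{t_1})+\frac12\int_{t_0}^{t_1}\!\!\int|h_t|^2(p_t+q_t)\,dx\,dt.$$

As $t_0\to0$, the left side tends to $\mathcal E(P,Q)$, by Fatou's lemma and (16). If $P,Q$ are supported in $[-r,r]$, then (B) shows that the domains in (16) for $\nu=\sigma_{t_1}$ lie in $\{|z|\ge\sqrt{t_1}-r\}$. Thus $\mathcal E(P_{t_1},Q_{t_1})\to0$ as $t_1\to\infty$. This proves (7), and (8) follows by separating real and imaginary parts. □

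*Proof (Theorem 3):* Translation leaves (6) unchanged, and semicircular noise removes an initial interval of $t$. This proves the first assertion.

For the second, define

$$a(g)=4\|\operatorname{Re}(e_{\delta_0}g)\|^2,\qquad b(g)=2\big\|\operatorname{Re}\big(e_\nu\,(g\circ F_\nu)F_\nu'\big)\big\|^2.$$

The laws (12) converge weakly to $\delta_0$. We bound $\mathcal D$ from above by $4\mathcal E-\mathcal B$, and use Lemma 2a) and the second inequality in (15). For the outputs we use Lemma 2b) and the first inequality in (15). This gives

$$\limsup_{\varepsilon\to0}\frac{\mathcal D(P^\varepsilon\|Q^\varepsilon)}{\varepsilon^2}\le a(G_f),\qquad
\liminf_{\varepsilon\to0}\frac{\mathcal D(P^\varepsilon\boxplus\nu\|Q^\varepsilon\boxplus\nu)}{\varepsilon^2}\ge b(G_f). \tag{18}$$

By homogeneity and Lemma 2c), it suffices to find an even test function with $b(G_f)>C\,a(G_f)$.

From (13), $e_{\delta_0}(z)=-iz/|z|$, so

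$$a(g)=\frac4\pi\int_{\mathbb C^+}\big(\operatorname{Im}[zg(z)]\big)^2\,\frac{dA}{|z|^2}.$$

This vanishes for $g(z)=1/z$, the perturbation that changes the mass of an atom. That function is not in $\mathcal A$, so we use

$$g_\beta(z)=z^{-1}\exp\big(-\beta^2\log^2(-iz)\big),\qquad0<\beta<1.$$

Write $\log(-iz)=r+i\theta$, where $|\theta|<\pi/2$. Then $dA/|z|^2=dr\,d\theta$, $g_\beta\in\mathcal A$, and

$$|\operatorname{Im}[zg_\beta]|\le\pi e^{\pi^2/4}\,\beta^2|r|\,e^{-\beta^2r^2}.$$

Thus $a(g_\beta)=O(\beta)$. Fatou's lemma gives $\liminf_{\beta\to0}b(g_\beta)\ge b(1/z)$.

We claim that $b(1/z)>0$. Otherwise $\operatorname{Re}[G_\nu'/(G_\nu d_\nu)]$ vanishes identically. In the coordinates of Lemma 3, $\partial_xG_{\nu_t}(x)=G_\nu'(z)/d_\nu(z)$. Hence $|G_{\nu_t}|$ is locally constant wherever the density of $\nu_t$ is positive.

Take $t$ larger than the squared diameter of the support of $\nu$. Then $V_\nu$ is an interval. By (B), $\nu_t$ is supported on an interval $I$ and has positive density in its interior. Thus $|G_{\nu_t}|$ is a positive constant on $I$. The Cauchy transform of the semicircle law with support $I$ has the same property. The quotient of the two transforms is analytic and zero-free on the sphere minus $I$, has constant modulus on the boundary, and equals $1$ at infinity. By the maximum principle it is identically $1$. So $\nu_t$ is semicircular and $R_\nu$ is affine, contrary to the hypothesis.

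Consequently, $b(g_\beta)>C\,a(g_\beta)$ for some $\beta$. Approximate $g_\beta$ in $\mathcal A$ by functions $G_f$. Since $g_\beta(-\bar z)=-\overline{g_\beta(z)}$, we may replace each $f$ by its even part. On $\mathcal A$, the form $a$ is continuous and $b$ is lower semicontinuous. The strict inequality therefore holds for some even $f$. □

*Proof (Lemma 1):* For large $|z|$, uniformly in $s$, the function $u=G_{\mu_s\boxplus\nu}(z)$ satisfies $u=G_{\mu_s}(\omega_s)$ and $\omega_s=z-R_\nu(u)$. Implicit differentiation gives

$$\omega_s'=\frac1{1+G_{\mu_s}'(\omega_s)R_\nu'(u)},\qquad \partial_su=g(\omega_s)\,\omega_s'.$$

This proves (11) near infinity. The maps $\omega_s$ form a normal family and are continuous in $s$ near infinity. By Vitali's theorem, they are continuous in $s$ for locally uniform convergence on $\mathbb C^+$. Both sides of (11) are therefore analytic on $\mathbb C^+$, and the identity extends. □

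*Proof (Lemma 2):* By the Paley–Wiener theorem, $\varphi\mapsto-i\int_0^\infty e^{ikz}\varphi(k)\,dk$ is an isometry from $L^2((0,\infty),dk/k)$ onto $\mathcal A$. It sends $ik\widehat\psi(k)$ to $G_{\psi'}$. Every smooth $\varphi$ with compact support in $(0,\infty)$ has this form for a real Schwartz function $\psi$. Approximating $\psi$ by smooth compactly supported functions proves density.

Put $L=\varepsilon^{-2}$. Then

$$(G_{P^\varepsilon}-G_{Q^\varepsilon})/\varepsilon=G_f+\varepsilon(G_{f_+}-G_{U_L}),$$

and (3) gives $\|G_{f_+}-G_{U_L}\|^2=O(\log L)$. This proves a).

For b), let $\mu_j\to\delta_0$ weakly, with subordination maps $\omega_j$. Fix $z\in\mathbb C^+$. We have $G_{\mu_j}(w)-1/w\to0$ uniformly on $\operatorname{Im}w\ge\operatorname{Im}z$, and $G_{\mu_j}(\omega_j(z))\to G_\nu(z)$. Thus $\omega_j\to F_\nu$ pointwise, and locally uniformly by normality. This applies to any sequence of mixtures of $P^\varepsilon$ and $Q^\varepsilon$ with $\varepsilon\to0$. Now use a) and (11).

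For c), let $[-r,r]$ contain the support of $P^\varepsilon$ for all small $\varepsilon$. Both laws are symmetric. If $\varepsilon$ is small, then for every $k\ge1$,

$$\int x^{2k}dQ^\varepsilon\ge\frac{\varepsilon^2L^{2k}}{2k+1}\ge r^{2k}\ge\int x^{2k}dP^\varepsilon.$$

Hence $G_{Q^\varepsilon}\ge G_{P^\varepsilon}$ on $(L,\infty)$.

Fix $t$. The density of $Q^\varepsilon$ is bounded below on its support $[-L,L]$, so $V_{Q^\varepsilon}=(-a,a)$ for some $a>L$. Thus $q_t>0$ on $(-H_{Q^\varepsilon}(a),H_{Q^\varepsilon}(a))$. The right endpoint of the support of $P^\varepsilon_t$ is $H_{P^\varepsilon}(b)$, where $b=\sup V_{P^\varepsilon}$. We have

$$H_{P^\varepsilon}(b)\le H_{P^\varepsilon}(a)\le H_{Q^\varepsilon}(a).$$

If $a\ge b$, the first inequality holds because $H_{P^\varepsilon}$ increases along the boundary curve in (B). If $a<b$, it holds because $H_{P^\varepsilon}'<0$ on $(a,b)$. Symmetry gives the left endpoint. □

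*Proof (Lemma 3):* Since $1/t(z)=\int|z-x|^{-2}d\mu(x)$,

$$\operatorname{Re}d_\mu(z)=t(z)\int\frac{2(\operatorname{Im}z)^2}{|z-x|^4}\,d\mu(x)>0.$$

For real $x$, a solution $z\in\mathbb C^+$ of $z+tG_\mu(z)=x$ must have $t=t(z)$, and hence lies on $\partial\Omega$. By (B), there is exactly one solution if $\rho_t(x)>0$, and none otherwise. Differentiation gives $d_\mu\,dz=dx-G_\mu\,dt$. Since $|\operatorname{Im}G_\mu(z)|=\pi\rho_t(x)$, this proves the diffeomorphism property and (14).

Fix such a triple $(x,t,z)$. The root $z$ is simple. By Hurwitz's theorem, the corresponding equations for $P^\varepsilon$ and $Q^\varepsilon$ have roots $z_P,z_Q\to z$. Both densities at $(x,t)$ therefore tend to $\rho_t(x)>0$. Subtracting the two equations gives

$$(z_P-z_Q)\big(d_\mu(z)+o(1)\big)=-t\varepsilon\big(g(z)+o(1)\big).$$

Since $h_t(x)=(z_Q-z_P)/t$, we obtain $h_t(x)/\varepsilon\to g(z)/d_\mu(z)$. Fatou's lemma and (14) give (15). □

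## IV. Multiplicative Noise

The upper bound in Theorem 1 has a counterpart for free multiplicative convolution.

*Theorem 4:* Let $P,Q,\nu\in\mathcal P$ be supported in $[0,\infty)$ and different from $\delta_0$. Let $\tilde\nu$ be the probability measure proportional to $x\,d\nu(x)$. Then

$$\mathcal E(P\boxtimes\nu,Q\boxtimes\nu)\le\operatorname{val}(\tilde\nu)\,\mathcal E(P,Q). \tag{19}$$

If $\nu$ is a Marčenko–Pastur law, then $\tilde\nu$ is a semicircle law. Thus the map from a population spectrum to the limiting sample covariance spectrum never increases $\mathcal E$.

*Proof:* Put $T_\mu(z)=zG_\mu(z)-1$, so that $T_\nu$ is a positive multiple of $G_{\tilde\nu}$. Multiplicative subordination [12], [13] provides analytic self-maps $\omega,\zeta$ of $\mathbb C^+$ with

$$u:=T_{\mu\boxtimes\nu}=T_\mu\circ\omega=T_\nu\circ\zeta,\qquad \omega\zeta=z(1+u)/u.$$

As before, $\omega$ determines $u$, and $(\omega,\zeta)$ determines $z$. So $\omega$ takes no value more than $\operatorname{val}(\tilde\nu)$ times.

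Near infinity, $\omega=zS_\nu(u)$, where $S_\nu$ is the S-transform. For $\mu=\mu_s$, implicit differentiation gives $\partial_su=z\,g(\omega_s)\omega_s'$. Thus (11) holds with $\boxtimes$ in place of $\boxplus$, by the same continuation argument. Jensen's inequality and the area formula give (19). □

## V. Nonlinear Processing

One might hope that another definition restores the whole classical theorem. None does. Write $m(P)$ for the mean of $P$, and note from (2) that $N(P)\ge m(P)^2/2$.

*Theorem 5:* Let $c,C>0$. No function $D:\mathcal P\times\mathcal P\to[0,\infty]$ has all three of the following properties:

1. $c\,m(P)^2\le D(P\|\sigma)\le C\,N(P)$ for all $P$.
2. Applying the same nondecreasing map $\mathbb R\to\mathbb R$ to both laws does not increase $D$.
3. Free convolution of both laws with $\sigma$ does not increase $D$.

*Proof:* Let $B^\varepsilon=(\frac12+\varepsilon)\delta_{-1}+(\frac12-\varepsilon)\delta_1$, and let $\Phi_\varepsilon$ be the distribution function of $\mu^\varepsilon=B^\varepsilon\boxplus\sigma$. Let $T:\mathbb R\to[-2,2]$ be the continuous nondecreasing map that carries $\mu^0$ to $\sigma$. The channel

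$$X\mapsto T(\operatorname{sign}X+W) \tag{20}$$

preserves $\sigma$.

Let $\varphi$ be smooth and supported in $(-1,1)$, with $\varphi(0)=1$. For small $\varepsilon>0$, $P=\sigma+\varepsilon\varphi'\,dx$ is a probability measure with $N(P)=\varepsilon^2\|G_{\varphi'}\|^2$. Its sign has law $B^\varepsilon$. The output of (20) has mean

$$m_\varepsilon=-\int(\Phi_\varepsilon-\Phi_0)\,dT,$$

which does not depend on $\varphi$.

Apply Lemma 1 to $B^\varepsilon,B^0$ and integrate from infinity:

$$\int\log(z-x)\,d(\mu^\varepsilon-\mu^0)(x)=\varepsilon\int_0^1\log\frac{\omega_s(z)+1}{\omega_s(z)-1}\,ds.$$

Take imaginary parts and let $z$ tend to a real point $x$. The left side becomes $-\pi(\Phi_\varepsilon-\Phi_0)(x)$. On the right, the imaginary part of the logarithm is minus the angle subtended by $[-1,1]$ at $\omega_s(z)$. Thus $\Phi_\varepsilon\ge\Phi_0$ everywhere.

Where $\mu^0$ has positive density, the root argument in Lemma 3 shows that $\omega_s(x)$ tends to a point of $\mathbb C^+$, uniformly in $s$. There $(\Phi_\varepsilon-\Phi_0)/\varepsilon$ has a positive limit. By Fatou's lemma, $\liminf|m_\varepsilon|/\varepsilon\ge c_0$ for an absolute constant $c_0>0$. Properties 1–3 would therefore imply

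$$c\,c_0^2\le C\,\|G_{\varphi'}\|^2=C\int_0^\infty k|\widehat\varphi(k)|^2\,dk. \tag{21}$$

Replace $\varphi$ by $n^{-1}\sum_{j=1}^n\varphi(2^jx)$, which still equals $1$ at zero. The quadratic form in (21) is dilation invariant, and the inner product of the $j$th and $l$th dilates is $O(2^{-|j-l|})$. The right side of (21) is then $O(1/n)$, a contradiction. □

## VI. R-Transforms and a Multivariate Version

Lemma 3 already expresses Verdú's quantity through R-transforms in the single-valued case. Suppose that $(P,Q)$ is admissible and that both laws have valence one. Put $K_\mu(w)=R_\mu(w)+1/w$ on $G_\mu(\mathbb C^+)$. Substituting (14) and $w=G_P(z)$ in (6) gives

$$\mathcal D(P\|Q)=\frac2\pi\int_{G_P(\mathbb C^+)}\big(\operatorname{Re}(w-\tilde w)\big)^2\,|K_P'(w)+t|^2\,dA(w). \tag{22}$$

Here $t=-\operatorname{Im}K_P(w)/\operatorname{Im}w$. For almost every $w$, the point $\tilde w$ is the unique solution in $G_Q(\mathbb C^+)$ of

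$$K_Q(\tilde w)+t\tilde w=K_P(w)+tw.$$

The dependence on $Q$ in (22) is implicit. We now construct a quantity that uses $R_P-R_Q$ directly. The idea is to put the cumulants of the wrong prior into the normal equations for the conditional mean. It is a free relative of the scaled Fisher information of Kontoyiannis, Harremoës and Johnson [19].

Let $P,Q$ be laws of $n$-tuples of bounded self-adjoint variables in tracial $W^*$-probability spaces. Assume that the covariance matrix $\Sigma$ of $Q$ is invertible. Let $\kappa^P,\kappa^Q$ be the free cumulants, which are the coefficients of the multivariate R-transforms [20]. For a word $f$ of length $m$ in the letters $x_1,\dots,x_n$, place $x_i$ in position $0$ and define

$$\ell_i(f)=\sum_{\pi\in NC(\{0,\dots,m\})}(\kappa^P-\kappa^Q)(V_0)\prod_{V\in\pi,\,V\ne V_0}\kappa^P(V). \tag{23}$$

The sum is over noncrossing partitions, $V_0$ is the block containing $0$, and each cumulant is evaluated on the letters of its block. Extend $\ell_i$ linearly to polynomials. With $X\sim P$, put

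$$J(P\|Q)=\sup_{f_1,\dots,f_n}\Big\{2\operatorname{Re}\sum_i\ell_i(f_i)-\sum_{i,j}\Sigma_{ij}\,\tau\big(f_i(X)^*f_j(X)\big)\Big\}. \tag{24}$$

Let $\sigma_{t\Sigma}$ be the centered semicircular law with covariance $t\Sigma$, and define

$$\mathcal D_R(P\|Q)=\frac12\int_0^\infty J(P\boxplus\sigma_{t\Sigma}\,\|\,Q\boxplus\sigma_{t\Sigma})\,\frac{dt}{1+t}\ \in[0,\infty]. \tag{25}$$

*Theorem 6:* For reference laws with invertible covariance, $\mathcal D_R$ has the following properties.

1. It vanishes if and only if $P=Q$. It is jointly lower semicontinuous under convergence of moments.
2. Let $A$ be a real matrix, and let $Z$ be any bounded self-adjoint tuple free from the input. If $X\mapsto AX+Z$ carries $P,Q$ to $P',Q'$, and $Q'$ has invertible covariance, then $\mathcal D_R(P'\|Q')\le\mathcal D_R(P\|Q)$.
3. For free products of laws, $\mathcal D_R(P_1*P_2\|Q_1*Q_2)=\mathcal D_R(P_1\|Q_1)+\mathcal D_R(P_2\|Q_2)$.
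4. If $Q$ is standard semicircular and $\chi^*$ is Voiculescu's nonmicrostates entropy [3], then

$$\mathcal D_R(P\|Q)=\frac n2\log(2\pi e)-\chi^*(X)+\frac12\sum_i\big(\tau(X_i^2)-1\big). \tag{26}$$

*Proof:* If $P=Q$, then $\ell=0$. Conversely, if $\mathcal D_R=0$, then $J$ vanishes for some smoothed pair, and so does its functional $\ell$. Smoothing does not change $\kappa^P-\kappa^Q$. In (23), the one-block partition has coefficient one, and the other terms involve differences of lower order. Induction on $m$ gives $\kappa^P=\kappa^Q$. Since (24) is a supremum of continuous functions of moments, Fatou's lemma completes the proof of 1.

For 2, extend (23) to words in $x$ and $z$. Blocks of $z$-letters carry the cumulants of $Z$, and mixed blocks have weight zero. We claim that for every polynomial $f(x,z)$ there is a polynomial $\tilde f(x)$ with

$$\tilde f(X)=\mathsf E[f(X,Z)\,|\,X],\qquad \ell_i(f)=\ell_i(\tilde f). \tag{27}$$

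Let $f$ be a word, and prefix it by any word in $x$. In a noncrossing partition without mixed blocks, call an $x$-letter of $f$ *exposed* if it does not lie between two elements of the same $z$-block. Let $S$ be the set of exposed positions. The partition splits into an arbitrary noncrossing partition of the prefix together with $S$, and separate partitions of the intervals of $f$ left after deleting $S$. In those intervals, every $x$-letter lies between two elements of a $z$-block.

Let $c_S$ be the total weight of the interval partitions. It does not depend on the prefix. Put $\tilde f=\sum_Sc_Sx_S$, where $x_S$ is the subword on $S$. The moment–cumulant formula gives $\tau(g(X)f(X,Z))=\tau(g(X)\tilde f(X))$ for every word $g$. The same splitting with prefix $x_i$, and with the modified weight on $V_0$, gives $\ell_i(f)=\ell_i(\tilde f)$. This proves (27).

Now let $g_a$ be polynomials in the output $Y=AX+Z$. Apply (27) to $g_a(Ax+z)$ to obtain $\tilde g_a$, and put $f_i=\sum_aA_{ai}\tilde g_a$. By multilinearity of cumulants, the output functionals satisfy

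$$\sum_a\ell_a'(g_a)=\sum_i\ell_i(f_i).$$

The covariance of $Q'$ is $\Sigma'=A\Sigma A^{\mathsf T}+\Sigma_Z$. Since conditional expectation is an orthogonal projection,

$$\sum_{i,j}\Sigma_{ij}\,\tau\big(f_i(X)^*f_j(X)\big)\le\sum_{a,b}\Sigma'_{ab}\,\tau\big(g_a(Y)^*g_b(Y)\big).$$

Thus $J(P'\|Q')\le J(P\|Q)$. The output smoothed by $\sigma_{t\Sigma'}$ is obtained from the input smoothed by $\sigma_{t\Sigma}$ through another such channel. Its matrix is $A$, and its noise is $Z$ plus a free semicircular tuple with covariance $t\Sigma_Z$. Integration proves 2.

For free products, $\Sigma$ is block diagonal, so the supremum in (24) splits into two. By (27), the polynomials in each part may be restricted to the corresponding variables. Hence $J$ is additive. Smoothing preserves the free product, which proves 3.

For 4, let $Y=X+\sqrt t\,W$, and let $\xi$ be its tuple of conjugate variables [3]. The terms of (23) containing the cumulants of $Y$ in $V_0$ sum to $\tau(Y_if(Y))$. The reference has only second cumulants, so

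$$\ell_i(f)=\tau(Y_if(Y))-(1+t)(\tau\otimes\tau)(\partial_if(Y))=\tau\big((Y_i-(1+t)\xi_i)f(Y)\big).$$

Using $\tau(\xi_iY_i)=1$, we obtain

$$\mathcal D_R=\frac12\int_0^\infty\Big\|\xi-\frac Y{1+t}\Big\|_2^2dt
=\frac12\int_0^\infty\Big(\|\xi\|_2^2-\frac n{1+t}+\frac{\|X\|_2^2-n}{(1+t)^2}\Big)dt.$$

This is (26), by the definition of $\chi^*$. □

For $n=1$, (26) is $N(P)$. For several variables, $\chi^*$ can differ from the microstates entropy [21], [22].

When finite, $\mathcal D_R$ has the form (1). Take $\Sigma=I$, and let $s\in L^2(W^*(Y))^n$ represent the functional $\ell$ of the smoothed pair. The estimator

$$\mathsf E[X\,|\,Y]-\frac t{1+t}\,s$$

has excess error $t^2\|s\|_2^2/(1+t)^2$. Half its integral over $\gamma=1/t$ is (25). For standard semicircular $Q$, it is Verdú's linear estimator $Y/(1+t)$. In general it depends on both $Q$ and the law of the observation.

In one variable, summing (23) over the gaps of $V_0$ gives

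$$\ell\big((z-x)^{-1}\big)=G_P(z)\,(R_P-R_Q)(G_P(z)).$$

Let $v$ be the variance of $Q$. Whenever $\mathcal D_R$ is finite, Stieltjes inversion yields

$$\mathcal D_R(P\|Q)=\frac12\int_0^\infty\!\!\int\left(\frac{\operatorname{Im}\big[G\,(R_P-R_Q)(G)\big]}{\operatorname{Im}G}\right)^2dP_t(x)\,\frac{dt}{(v+t)^2}. \tag{28}$$

Here $G=G_{P_t}(x+i0)$, and the numerator is continued analytically from infinity. The quotient is the denoising formula of Bun, Allez, Bouchaud and Potters [6], in the form given in [23], applied to a difference of R-transforms.

Two examples show the range of the definition. If $P=Q\boxplus\mu$ and $M\sim\mu$ is the added tuple, then $\ell_i(f)=\tau(M_if(X))$. Hence

$$\mathcal D_R(Q\boxplus\mu\|Q)\le\tfrac12\,\tau(M^{\mathsf T}\Sigma^{-1}M).$$

If $Q$ is a centered scalar law of unit variance, then

$$\mathcal D_R(\sigma\|Q)=\sum_{k\ge3}\frac{(\kappa_k^Q)^2}{2k}, \tag{29}$$

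because $G_\sigma^k$ is the Cauchy transform of $\sigma$ weighted by its orthonormal polynomial of degree $k-1$. The sum is infinite when $Q$ is equiprobable on $\pm1$.

## VII. Conclusion

For compactly supported laws, the three quantities considered here obey data processing under successively larger classes of free additive noise:

- Verdú's $\mathcal D$, exactly for semicircular or constant noise;
- the logarithmic energy $\mathcal E$, exactly for noise with a one-to-one Cauchy transform;
- $\mathcal D_R$, for every noise, provided that the reference has positive variance.

The last also covers linear channels in any number of variables, for references with invertible covariance. By Theorem 5, its monotonicity cannot be extended to all nondecreasing maps.

Two questions remain open. We have not computed $\eta(\nu)$ in general, and do not know whether the lower bound (17) is always sharp. We also have no hypothesis-testing or large-deviations interpretation of $\mathcal D_R$ for nonsemicircular references. For example, it assigns the value $m^2/(2v)$ to a translation by $m$, whatever the shape of $Q$, which classical relative entropy does not do.

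## References

[1] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, vol. 56, pp. 3712–3720, 2010.

[2] D. Voiculescu, "The analogues of entropy and of Fisher's information measure in free probability theory, I," *Commun. Math. Phys.*, vol. 155, pp. 71–92, 1993.

[3] D. Voiculescu, "The analogues of entropy and of Fisher's information measure in free probability theory, V," *Invent. Math.*, vol. 132, pp. 189–227, 1998.

[4] F. Hiai, M. Mizuo, and D. Petz, "Free relative entropy for measures and a corresponding perturbation theory," *J. Math. Soc. Jpn.*, vol. 54, pp. 679–718, 2002.

[5] P. Biane and R. Speicher, "Free diffusions, free entropy and free Fisher information," *Ann. Inst. H. Poincaré Probab. Stat.*, vol. 37, pp. 581–606, 2001.

[6] J. Bun, R. Allez, J.-P. Bouchaud, and M. Potters, "Rotational invariant estimator for general noisy matrices," *IEEE Trans. Inf. Theory*, vol. 62, pp. 7475–7490, 2016.

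[7] F. Pourkamali, J. Barbier, and N. Macris, "Matrix inference in growing rank regimes," *IEEE Trans. Inf. Theory*, vol. 70, no. 11, 2024.

[8] H. Bercovici and D. Voiculescu, "Free convolution of measures with unbounded support," *Indiana Univ. Math. J.*, vol. 42, pp. 733–773, 1993.

[9] P. Biane and D. Voiculescu, "A free probability analogue of the Wasserstein metric on the trace-state space," *Geom. Funct. Anal.*, vol. 11, pp. 1125–1138, 2001.

[10] D. Shlyakhtenko and T. Tao, "Fractional free convolution powers," *Indiana Univ. Math. J.*, vol. 71, 2022.

[11] U. Franz, T. Hasebe, and S. Schleißinger, "Monotone increment processes, classical Markov processes, and Loewner chains," *Dissertationes Math.*, vol. 552, 2020.

[12] P. Biane, "Processes with free increments," *Math. Z.*, vol. 227, pp. 143–174, 1998.

[13] S. T. Belinschi and H. Bercovici, "A new approach to subordination results in free probability," *J. Anal. Math.*, vol. 101, pp. 357–365, 2007.

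[14] P. Biane, "On the free convolution with a semi-circular distribution," *Indiana Univ. Math. J.*, vol. 46, pp. 705–718, 1997.

[15] S. T. Belinschi and D. Shlyakhtenko, "Free probability of type B: Analytic interpretation and applications," *Amer. J. Math.*, vol. 134, pp. 193–234, 2012.

[16] C. H. FitzGerald, "On analytic continuation to a schlicht function," *Proc. Amer. Math. Soc.*, vol. 18, 1967.

[17] R. A. Horn, "On boundary values of a schlicht mapping," *Proc. Amer. Math. Soc.*, vol. 18, 1967.

[18] M. Duerinckx, "Mean-field limits for some Riesz interaction gradient flows," *SIAM J. Math. Anal.*, vol. 48, 2016.

[19] I. Kontoyiannis, P. Harremoës, and O. Johnson, "Entropy and the law of small numbers," *IEEE Trans. Inf. Theory*, vol. 51, pp. 466–472, 2005.

[20] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability*. Cambridge Univ. Press, 2006.

[21] OpenAI, "A finite-entropy separation of microstates and nonmicrostates free entropy," preprint, 2026.

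[22] D. Jekel, "On counterexamples to the unification of free entropy," arXiv:2610.27243, 2026.

[23] G. Semerjian, "Matrix denoising: Bayes-optimal estimators via low-degree polynomials," arXiv:2402.16719, 2024.
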